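\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\dist}{dist}
\def\R{\mathbb{R}}
\def\bbS{\mathbb{S}}
\def\calP{\mathcal{P}}
\def\calT{\mathcal{T}}
\def\bsx{\boldsymbol{x}}
\def\bsy{\boldsymbol{y}}
\def\bsv{\boldsymbol{v}}
\def\bsq{\boldsymbol{q}}
\def\bsg{\boldsymbol{g}}
\def\bsL{\boldsymbol{L}}
\def\bsN{\boldsymbol{N}}

\begin{document}
\title{Distributed Optimization Under the Restricted Secant Inequality:\\ Small Gains Suffice Exactly When the Optimal Set Is Round}
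\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how much consensus gain the continuous-time distributed primal-dual gradient algorithm needs under the restricted secant inequality condition. Existing guarantees for nonconvex costs ask for a gain of the order of the inverse spectral gap, which is $n^2$ on a ring of $n$ agents. We show that the shape of the optimal set decides whether this can be avoided. Call a convex set round if it is a half-space or the set of points within a fixed distance of an affine subspace. We first consider local costs that each satisfy the inequality. If the optimal set is round, then all positive gains give exponential convergence on every connected graph. For every other closed convex set, a gain of order $n^2$ is needed on rings, even when all agents have the same cost. We then allow concave local costs, place them at random, and assume the inequality only on average over batches of bounded size. Roundness is again the dividing line. On rings the required gain falls to $O(\log^2n)$ for a unique minimizer, to $O(n)$ for an affine optimal set, and to $O(n\log^2n)$ for any round set. Examples show that the first two orders are attained.
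\end{abstract}

\section{Introduction}
In distributed optimization, a network of agents minimizes a sum of private cost functions. One of the basic methods is the primal-dual gradient algorithm \cite{wang2010,kia2015}, which has a consensus gain $\alpha$ and a dual gain $\beta$. Its Euler discretization is a form of EXTRA \cite{shi2015,yi2019}. A large $\alpha$ is expensive, because the stepsize of the discretization must then be of order at most $1/\alpha$.

The known convergence results fall into two groups. For convex local costs on an undirected graph, the gains can be chosen freely \cite{kia2015,yi2019}. For nonconvex local costs, they are tied to the smallest positive eigenvalue $\rho_2$ of the graph Laplacian. In \cite{yi2019}, Yi, Zhang, Yang, Johansson, and Chai proved exponential convergence when the global cost satisfies the restricted secant inequality (RSI) and the local gradients are constant on the optimal set. That set may be any convex set and $\beta$ is arbitrary, but $\alpha$ must exceed a multiple of $1/\rho_2$, which they list as a drawback. In \cite{yi2022}, the RSI was relaxed to the Polyak--{\L}ojasiewicz (P--{\L}) condition \cite{karimi2016}, still with $\alpha$ above a multiple of $1/\rho_2$. In \cite{li2026}, a requirement of the same type was obtained for a related algorithm on directed graphs. Further primal-dual methods were analysed under the RSI in \cite{chakrabarti2023,li2024,sarkar2026}.

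There is an evident reason for a large gain: agents with concave costs may fill a large part of the network. Suppose that this reason is removed, for instance by giving every agent the same cost. Can the RSI then replace convexity, so that every gain works? We are not aware of earlier work on this question.

In this paper, we show that the answer is yes exactly when the optimal set is \emph{round}, that is, a half-space or a tube around an affine subspace (Theorems~\ref{thm:round} and~\ref{thm:notround}). For example, every gain works if the optimal set is a disc. If it is a square, a noncircular ellipse, or a segment in the plane, then the order $1/\rho_2$ in \cite{yi2019} cannot be improved. We then show that the same dividing line governs nonconvex costs that are placed on a ring at random (Theorem~\ref{thm:random}). Table~\ref{tab} summarizes the results.

\begin{table}[ht]
\centering
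\caption{Gain $\alpha$ needed for convergence with every $\beta>0$ on a ring of $n$ agents, in the worst case over costs with bounded constants. The bound in \cite{yi2019} is $O(n^2)$ in every entry.}\label{tab}
\smallskip
\begin{tabular}{lll}
\hline
Optimal set & Individual RSI (Assumption~\ref{ass:ind}) & Random placement (Assumption~\ref{ass:batch})\\
\hline
Point & any $\alpha>0$ & $O(\log^2n)$, attained\\
Affine subspace & any $\alpha>0$ & $O(n)$, attained\\
Any round set & any $\alpha>0$ & $O(n\log^2 n)$\\
Any other convex set & $\Theta(n^2)$ & $\Theta(n^2)$\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:pre} collects preliminaries and Section~\ref{sec:problem} states the problem. Sections~\ref{sec:ind} and~\ref{sec:random} contain the main results, Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:con} concludes. The proofs are in the appendix.

\noindent{\bf Notations}: We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean norm. A bold letter such as $\bsx$ stacks the vectors $x_1,\dots,x_n\in\R^p$. The imaginary unit is $\mathrm i$, and $\langle\cdot\rangle$ is the mean of a $2\pi$-periodic function of $s$. In proofs, $C$ is a positive constant that may change from line to line.

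\section{Preliminaries}\label{sec:pre}
\subsection{Algebraic Graph Theory}
Throughout, $\mathcal G$ is a connected undirected graph on $[n]$, $n\ge3$, with edge weights $a_{ij}>0$ and Laplacian $L$. Put $\bsL=L\otimes I_p$ and
\[
E(\bsx)=\bsx^\top\bsL\bsx=\sum_{\text{edges }\{i,j\}}a_{ij}\|x_i-x_j\|^2 .
\]
We use the same notation for scalar $x_i$. Let $\rho_2=\lambda_2\le\dots\le\lambda_n$ be the positive eigenvalues of $L$, fix orthonormal eigenvectors $\psi_2,\dots,\psi_n$, and set
\[
\Gamma=\sqrt n\,\max_{i\in[n]}\sum_{k=2}^n|\psi_k(i)|/\sqrt{\lambda_k}.
\]
The \emph{ring} is the cycle with unit weights, on which we write $\theta_j=2\pi j/n$. Its eigenvalues are $4\sin^2(\pi k/n)$, and its real Fourier basis has entries of size at most $\sqrt{2/n}$. So on the ring $1/\rho_2=\Theta(n^2)$ and $\Gamma=O(n\log n)$.

\subsection{Restricted Secant Inequality}
Given a nonempty closed convex set $\bbS\subseteq\R^p$ with projection $\calP$, let
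\[
N(x)=x-\calP(x),\qquad d(x)=\|N(x)\|,\qquad u(x)=N(x)/d(x),
\]
with $u=0$ on $\bbS$. The maps $\calP$ and $N$ are $1$-Lipschitz, $d$ is convex, and $\nabla(d^2/2)=N$. For $x\notin\bbS$, both $\calP$ and $u$ are constant on the \emph{normal ray} $\{\calP(x)+tu(x):t>0\}$.

\begin{definition}[\cite{zhang2015}]
A differentiable function $f$ whose set of minimizers is $\bbS$ satisfies the RSI with constant $\nu>0$ if $\nabla f(x)^\top N(x)\ge\nu d(x)^2$ for all $x$.
\end{definition}

\subsection{Round Sets}
\begin{definition}
A set is \emph{round} if it is a closed half-space, or if it equals $\{x:\dist(x,A)\le r\}$ for an affine subspace $A$ and some $r\ge0$.
\end{definition}
Points, affine subspaces, balls, slabs, and circular cylinders are round. Outside a round set, some affine vector field points along every normal ray. The next lemma says that for any other convex set this fails already on one segment.

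\begin{lemma}\label{lem:rigid}
Let $\bbS$ be nonempty, closed, convex, and not round. Then there is a line $a+\R b$ disjoint from $\bbS$ such that no nonzero affine map $\xi:\R\to\R^p$ satisfies
\begin{equation}\label{eq:field}
\xi(\tau)\in\{t\,u(a+\tau b):t\ge0\}\quad\text{for all }\tau\in[-1,1].
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:rigid}.\end{proof}

\section{Problem Formulation and Assumptions}\label{sec:problem}
Agent $i$ holds a cost $f_i:\R^p\to\R$, and the goal is to minimize $f=\sum_if_i$. Let $X^*$ be the optimal set. The maps $N,d,u$ refer to $\bbS=X^*$, and $N_i,d_i,u_i$ are their values at $x_i$. The following assumptions are those of \cite{yi2019}.

\begin{assumption}\label{ass:smooth}
Every $f_i$ has an $L_f$-Lipschitz gradient, and $X^*$ is nonempty and convex.
\end{assumption}
\begin{assumption}\label{ass:rsi}
The function $f$ satisfies the RSI with constant $\nu$.
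\end{assumption}
\begin{assumption}\label{ass:const}
Every $\nabla f_i$ is constant on $X^*$.
\end{assumption}

Fix $x^*\in X^*$ and put $g_i(x)=\nabla f_i(x)-\nabla f_i(x^*)$. Then $\|g_i(x)\|\le L_fd(x)$. The algorithm is
\begin{equation}\label{eq:alg}
\dot x_i=-\alpha\sum_jL_{ij}x_j-\beta v_i-\nabla f_i(x_i),\qquad
\dot v_i=\beta\sum_jL_{ij}x_j,\qquad \sum_iv_i(0)=0 .
\end{equation}
We say that it \emph{converges exponentially} if there is $c>0$ such that every solution is within $O(e^{-ct})$ of a limit in which all $x_i$ equal one point of $X^*$. The implied constant may depend on the solution. The \emph{critical gain} is
\[
\alpha_c=\inf\{\alpha_0\ge0:\ \eqref{eq:alg}\text{ converges exponentially for all }\alpha>\alpha_0\text{ and all }\beta>0\}.
\]
Under Assumptions~\ref{ass:smooth}--\ref{ass:const}, Theorem~1 of \cite{yi2019} and its proof give
\begin{equation}\label{eq:known}
\alpha_c\le\frac{2nL_f^2+\nu L_f}{\nu\rho_2}.
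\end{equation}
Since $f$ is a sum of $n$ terms, the natural size of $\nu$ is of order $n$, and then \eqref{eq:known} is $O(1/\rho_2)$.

\begin{remark}\label{rem:init}
In \cite{yi2019} the initialization is $\bsv(0)=0$. A solution of \eqref{eq:alg} becomes one of that kind if we replace $v_i$ by $v_i-v_i(0)$ and $f_i(x)$ by $f_i(x)+\beta v_i(0)^\top x$. This changes neither $f$ nor the $g_i$, so it preserves all assumptions in this paper.
\end{remark}

\section{Costs That Satisfy the Inequality Individually}\label{sec:ind}
We first suppose that no agent works against the others.

\begin{assumption}\label{ass:ind}
There is $\mu>0$ such that $g_i(x)^\top N(x)\ge\mu d(x)^2$ for all $i$ and $x$.
\end{assumption}
Given Assumption~\ref{ass:rsi}, this holds in particular if the local costs are identical, or identical up to linear terms.

\begin{theorem}\label{thm:round}
Let Assumptions~\ref{ass:smooth}--\ref{ass:ind} hold and let $X^*$ be round. Then \eqref{eq:alg} converges exponentially on every connected graph for all $\alpha,\beta>0$.
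\end{theorem}
\begin{proof}See Appendix~\ref{app:conv}.\end{proof}

\begin{theorem}\label{thm:notround}
Let $\bbS\subset\R^p$ be nonempty, closed, convex, and not round. There are $L_f,\mu>0$, depending only on $\bbS$, such that for every $\gamma\in(0,1]$ some function $\varphi$ has the following properties.
\begin{enumerate}
\item[(i)] Its gradient is $L_f$-Lipschitz, its set of minimizers is $\bbS$, and it satisfies the RSI with constant $\mu$.
\item[(ii)] On the ring of any size $n\ge3$, with $f_1=\dots=f_n=\varphi$, $\alpha=\gamma/\rho_2$, and any sufficiently large $\beta$, the algorithm \eqref{eq:alg} has a nonconstant periodic solution on which no agent ever enters $\bbS$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:notround}.\end{proof}

Together, the two theorems give a complete answer to the question in the introduction.

\begin{corollary}
For a nonempty closed convex set $\bbS$, the following are equivalent.
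\begin{enumerate}
\item[(a)] $\bbS$ is round.
\item[(b)] $\alpha_c=0$ for every connected graph and all costs that satisfy Assumptions~\ref{ass:smooth}--\ref{ass:ind} with $X^*=\bbS$.
\item[(c)] $\alpha_c=o(n^2)$ on rings whenever all agents share one fixed cost that has a Lipschitz gradient, has optimal set $\bbS$, and satisfies the RSI.
\end{enumerate}
\end{corollary}

\begin{remark}
In \cite{kia2015,yi2019}, arbitrary gains were allowed for convex local costs. For a unique minimizer, Theorem~\ref{thm:round} follows from the same energy argument. What is new is the exact class of optimal sets for which convexity of the costs can be dropped. This class depends on the ambient space. The interval $[-1,0]$, which is the optimal set in the simulation of \cite{yi2019}, is round in $\R$, whereas $[-1,0]\times\{0\}$ is not round in $\R^2$. If $f$ is $C^2$, then $X^*$ is a manifold without boundary \cite{rebjock2025}. Being closed and convex, it is then affine, and hence round.
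\end{remark}

\begin{remark}
Theorem~\ref{thm:round} fails under the P--{\L} condition, even for identical costs with a unique minimizer. Use cylindrical coordinates in $\R^3$, with radius $\varrho$ and height $z$. Let $\Phi$ rotate each meridian half-plane about $(\varrho,z)=(1,0)$ by an angle that depends smoothly on the distance to this point, equals $\pi$ near it, and vanishes at distances above $1/2$. Then $\Phi$ is a diffeomorphism equal to the identity outside a compact set. So $\varphi=\|\Phi\|^2/2$ has a Lipschitz gradient, satisfies the P--{\L} condition, and is minimized only at $0$. On the unit circle in the plane $z=0$ we have $\nabla\varphi(x)=-x$. Hence $x_j=(\cos(\theta_j+\omega t),\sin(\theta_j+\omega t),0)$, with $\omega=\beta\sqrt{\rho_2}$ and $v_j=-\dot x_j/\beta$, solves \eqref{eq:alg} on the ring for $\alpha=1/\rho_2$.
\end{remark}

\section{Randomly Placed Costs}\label{sec:random}
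We now drop Assumption~\ref{ass:ind}, so some local costs may be concave. Let $\varphi_1,\dots,\varphi_n$ satisfy Assumptions~\ref{ass:smooth}--\ref{ass:const} with $X^*\ne\R^p$, and let $f_i=\varphi_{\sigma(i)}$ for a uniformly random permutation $\sigma$. The global problem does not depend on $\sigma$. For $x\notin X^*$ and $J\subseteq[n]$, define
\[
s_j(x)=\frac{(\nabla\varphi_j(x)-\nabla\varphi_j(x^*))^\top N(x)}{d(x)^2}\in[-L_f,L_f],\qquad
\nu(J)=\inf_{x\notin X^*}\sum_{j\in J}s_j(x).
\]
Thus $\nu(J)$ is the RSI constant of the batch $J$, and it may be negative.

\begin{assumption}\label{ass:batch}
There are $m\in[n]$ and $\mu>0$ such that $\mathbb E\,\nu(J)\ge m\mu$ for a uniformly random $m$-element set $J\subseteq[n]$.
\end{assumption}

\begin{remark}\label{rem:rank}
Assumption~\ref{ass:rsi} is the case $m=n$, and by averaging, Assumption~\ref{ass:batch} implies $\nu([n])\ge n\mu$. We are interested in bounded $m$. Suppose that the $\varphi_j$ span a space of dimension $R$ modulo affine functions. Then one can take $\mu=\nu/(2n)$ and $m=\min\{n,\lceil RL_f^2/\mu^2\rceil\}$. Indeed, the vectors $(s_j(x))_{j\in[n]}$ lie in a fixed subspace of dimension at most $R$. Choose a basis of it that is orthonormal for the uniform probability on $[n]$. The coefficient vector of $(s_j(x))_j$ has norm at most $L_f$, and the mean of each basis vector over $J$ has variance at most $1/m$. The Cauchy--Schwarz inequality gives $\mathbb E\,\nu(J)/m\ge\nu/n-L_f\sqrt{R/m}$.
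\end{remark}

The next lemma replaces Lemma~2 of \cite{yi2019}, which in turn extends Proposition~3.6 of \cite{shi2015}. Unlike those results, it does not involve $\rho_2$.

\begin{lemma}\label{lem:random}
Let $\mathcal G$ have unit weights and degrees at most $\Delta$, and let Assumptions~\ref{ass:smooth}--\ref{ass:const} and~\ref{ass:batch} hold. There is $B=B(L_f,\mu,m,\Delta)$ such that, with probability at least $1-1/n$, all $\bsx\in\R^{np}$ satisfy
\begin{align}
\sum_ig_i(x_i)^\top N_i&\ge\frac\mu4\|\bsN\|^2-B\big(E(\bsx)+(\ln n)^2E(\bsN)\big),\label{eq:I2}\\
\sum_ig_i(x_i)^\top u_i&\ge\frac\mu2\sum_id_i-B(\ln n)\sqrt{nE(\bsx)}.\label{eq:I1}
\end{align}
\end{lemma}
\begin{proof}See Appendix~\ref{app:random}.\end{proof}

\begin{theorem}\label{thm:random}
Under the hypotheses of Lemma~\ref{lem:random}, there is $C=C(L_f,\mu,m,\Delta)$ such that, with probability at least $1-1/n$,
\[
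\alpha_c\le\begin{cases}
C(\ln n)^2,&\text{if $X^*$ is a point},\\
C\big((\ln n)^2+\rho_2^{-1/2}\big),&\text{if $X^*$ is an affine subspace},\\
C\big((\ln n)^2+\rho_2^{-1/2}+\Gamma\ln n\big),&\text{if $X^*$ is round}.
\end{cases}
\]
On the ring, these bounds are $O(\log^2n)$, $O(n)$, and $O(n\log^2n)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:conv}.\end{proof}

\begin{remark}
The identical costs of Theorem~\ref{thm:notround} satisfy Assumption~\ref{ass:batch} with $m=1$ and are unaffected by $\sigma$. So on rings, random placement lowers the order $n^2$ of \eqref{eq:known} for all admissible costs if and only if $X^*$ is round.
\end{remark}

\begin{remark}
In \cite{neglia2020,vogels2023}, it was shown that the spectral gap can be a pessimistic measure for decentralized gradient methods with convex costs. Here the issue is the stability of a nonconvex problem. For scalar quadratic costs, the Hessian of the penalized objective is a random Schr\"odinger operator, and the scale $\log^2n$ is the known Lifshitz-tail scale of its ground state \cite{bishop2012}. Such estimates were applied to wireless power control in \cite{moustakas2012}. Theorem~\ref{thm:random} is a global statement about nonlinear dynamics, and Example~\ref{ex:affine} shows that the Lifshitz scale can fail once the minimizer is not unique.
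\end{remark}

\section{Examples}\label{sec:ex}
In this section, we show that the first two bounds of Theorem~\ref{thm:random} are attained on the ring. By Remark~\ref{rem:rank}, both examples satisfy Assumption~\ref{ass:batch} with $L_f$, $1/\mu$, and $m$ bounded independently of $n$.

\begin{example}[A point needs order $\log^2n$]
Let $p=1$. Let $\lfloor n/2\rfloor$ of the costs be $-x^2/2$ and the others $3x^2/2$. For large $n$, put $k=\lfloor(\ln n)/4\rfloor$ and reveal the costs on $\lfloor n/(4k)\rfloor$ disjoint arcs of $k$ vertices. At every step at least $n/5$ concave costs remain. So each arc is entirely concave with conditional probability at least $5^{-k}\ge n^{-1/2}$, and with probability tending to one some arc is.

That arc supports a unit vector $\psi$, a half sine wave, with $E(\psi)\le\pi^2/k^2$. Let $H$ be the diagonal matrix of the $f_i''$, and let $Q(s)=s^2I+s(\alpha L+H)+\beta^2L$. If $\alpha<k^2/\pi^2$, then $\psi^\top Q(\beta)\psi<0$ for small $\beta$. Since $Q(s)$ is positive definite for large $s$, there are $s>0$ and $\xi\ne0$ with $Q(s)\xi=0$. Then $\bsx=e^{st}\xi$, $\bsv=(\beta/s)e^{st}L\xi$ is an unbounded solution of \eqref{eq:alg}. Hence $\alpha_c\ge k^2/\pi^2$.
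\end{example}

\begin{example}[An affine subspace needs order $n$]\label{ex:affine}
Write $x=(z_1,z_2,y)\in\mathbb C^2\times\R=\R^5$, and consider the circles
\[
O_j=\{(ne^{\mathrm i(\theta_j+s)},ne^{\mathrm i(\theta_j-s)},1):s\in\R\},\qquad j\in[n],
\]
of radius $\sqrt2n$. The circle $O_j$ is determined by the value $z_1z_2=n^2e^{2\mathrm i\theta_j}$, so at most two agents share a circle. Distinct values differ by at least $2n^2\sin(\pi/n)\ge4n$, so distinct circles are at least $2\sqrt2$ apart. Fix a smooth $\chi$ that equals $1$ near $0$ and vanishes on $[1/4,\infty)$. For each circle $O$, let
\[
\Psi_O(x)=\chi(\dist(x,O)^2)\,(2n+1-|z_1|-|z_2|-y).
\]
These functions have disjoint supports in $\{y\ge1/2\}$ and Hessians bounded independently of $n$. On $O$, the gradient of $y^2/2+\Psi_O$ is $-(z_1,z_2,0)/n$.

Start from $\varphi_1=\dots=\varphi_n=y^2/2$, and split the indices into three classes of at least $n/5$ elements each. Fix a permutation $\sigma$. For each circle $O$, choose a class, of size $n'$ say, that contains no $\sigma(j)$ with $O_j=O$. Add $\Psi_O$ to the costs outside this class and $(1-n/n')\Psi_O$ to the costs in it. Do this for every $\sigma$, each time translating the whole configuration along $\mathbb C^2\times\{0\}$ so that all supports are disjoint. There are then at most three distinct costs, $f=ny^2/2$, and $X^*=\mathbb C^2\times\{0\}$.

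Take $\alpha=1/(n\rho_2)$, any $\beta>0$, and any $\sigma$. Let $x_j$ run along the translate of $O_j$ built for $\sigma$, with $s=\beta\sqrt{\rho_2}\,t$. Then $\alpha\sum_lL_{jl}x_l+\nabla f_j(x_j)=0$ and $\ddot\bsx=-\beta^2\bsL\bsx$. With $\bsv=-\dot\bsx/\beta$, this is a periodic solution of \eqref{eq:alg}. Hence $\alpha_c\ge n/(4\pi^2)$ for every placement.
\end{example}

\section{Conclusions}\label{sec:con}
In this paper, we determined the convex optimal sets for which the restricted secant inequality lets the distributed primal-dual algorithm run with arbitrary gains. They are the half-spaces and the tubes around affine subspaces. On rings, the same sets are the ones for which random placement of nonconvex costs lowers the order of the critical gain. We have not determined the exact order under random placement for round sets that are not affine, or for affine sets of dimension one to three. It also remains open whether the periodic solutions of Theorem~\ref{thm:notround} can be made attracting, and whether they can occur for small $\beta$.

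\begin{thebibliography}{99}\small
\bibitem{wang2010} J. Wang and N. Elia, ``Control approach to distributed optimization,'' in \emph{Allerton Conference}, 2010, pp. 557--561.
\bibitem{kia2015} S. S. Kia, J. Cort\'es, and S. Mart\'inez, ``Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication,'' \emph{Automatica}, vol. 55, pp. 254--264, 2015.
\bibitem{shi2015} W. Shi, Q. Ling, G. Wu, and W. Yin, ``EXTRA: An exact first-order algorithm for decentralized consensus optimization,'' \emph{SIAM J. Optim.}, vol. 25, pp. 944--966, 2015.
\bibitem{yi2019} X. Yi, S. Zhang, T. Yang, K. H. Johansson, and T. Chai, ``Exponential convergence for distributed smooth optimization under the restricted secant inequality condition,'' arXiv:1909.03282.
\bibitem{yi2022} X. Yi, S. Zhang, T. Yang, T. Chai, and K. H. Johansson, ``Linear convergence of first- and zeroth-order primal-dual algorithms for distributed nonconvex optimization,'' arXiv:1912.12110.
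\bibitem{karimi2016} H. Karimi, J. Nutini, and M. Schmidt, ``Linear convergence of gradient and proximal-gradient methods under the Polyak--{\L}ojasiewicz condition,'' in \emph{ECML PKDD}, 2016.
\bibitem{li2026} W. Li, P. J. Antsaklis, and H. Lin, ``Primal-dual algorithm for distributed optimization: A dissipativity-based perspective,'' arXiv:2602.07196.
\bibitem{chakrabarti2023} K. Chakrabarti and M. Baranwal, ``On linear convergence of PI consensus algorithm under the restricted secant inequality,'' arXiv:2310.00419.
\bibitem{li2024} M. Li and M. Nagahara, ``Exponential convergence of augmented primal-dual gradient algorithms for partially strongly convex functions,'' arXiv:2410.02192.
\bibitem{sarkar2026} S. Sarkar, A. Raghuvanshi, K. Chakrabarti, and M. Baranwal, ``Quantized stochastic primal-dual methods for distributed optimization under relaxed global geometry,'' arXiv:2606.11339.
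\bibitem{zhang2015} H. Zhang and L. Cheng, ``Restricted strong convexity and its applications to convergence analysis of gradient-type methods in convex optimization,'' \emph{Optim. Lett.}, vol. 9, pp. 961--979, 2015.
\bibitem{rebjock2025} Q. Rebjock and N. Boumal, ``Fast convergence to non-isolated minima: Four equivalent conditions for $C^2$ functions,'' \emph{Math. Program.}, 2025.
\bibitem{neglia2020} G. Neglia, C. Xu, D. Towsley, and G. Calbi, ``Decentralized gradient methods: Does topology matter?'' in \emph{AISTATS}, 2020.
\bibitem{vogels2023} T. Vogels, H. Hendrikx, and M. Jaggi, ``Beyond spectral gap (extended): The role of the topology in decentralized learning,'' arXiv:2301.02151.
\bibitem{bishop2012} M. Bishop and J. Wehr, ``Ground state energy of the one-dimensional discrete random Schr\"odinger operator with Bernoulli potential,'' \emph{J. Stat. Phys.}, vol. 147, 2012.
\bibitem{moustakas2012} A. L. Moustakas, P. Mertikopoulos, and N. Bambos, ``Power optimization in random wireless networks,'' arXiv:1202.6348.
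\bibitem{maurey1979} B. Maurey, ``Construction de suites sym\'etriques,'' \emph{C. R. Acad. Sci. Paris}, vol. 288, 1979.
\bibitem{vincent1994} L. Vincent, ``Morphological area openings and closings for grey-scale images,'' in \emph{Shape in Picture}, Springer, 1994.
\end{thebibliography}

\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Useful Lemmas}
Let $q_i=v_i+\nabla f_i(x^*)/\beta$, and let $\bsg$ stack the vectors $g_i=g_i(x_i)$. Then $\sum_iq_i=0$, and \eqref{eq:alg} reads
\begin{equation}\label{eq:err}
\dot\bsx=-\alpha\bsL\bsx-\beta\bsq-\bsg,\qquad\dot\bsq=\beta\bsL\bsx .
\end{equation}
Let $\eta$ stack $\bsq$ and the differences $x_i-\frac1n\sum_jx_j$.

\begin{lemma}\label{lem:gain}
There is $C=C(\mathcal G,\alpha,\beta)$ such that, for all $t\le T$,
\begin{align}
\int_t^T\|\eta\|^l&\le C\|\eta(t)\|^l+C\int_t^T\|\bsg\|^l,\qquad l=1,2,\label{eq:G0}\\
\int_t^TE(\bsx)&\le C\|\eta(t)\|^2+\frac{2}{\alpha^2\rho_2}\int_t^T\|\bsg\|^2,\label{eq:G2}\\
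\int_t^T\sqrt{nE(\bsx)}&\le C\|\eta(t)\|+\frac{4\Gamma}{\alpha}\int_t^T\sum_i\|g_i\|.\label{eq:G1}
\end{align}
\end{lemma}
\begin{proof}
Expand \eqref{eq:err} in the eigenvectors $\psi_k$, $k\ge2$, and regard $-\bsg$ as an input. Mode $k$ has characteristic polynomial $s^2+as+b$, where $a=\alpha\lambda_k$ and $b=\beta^2\lambda_k$. It is therefore exponentially stable, which gives \eqref{eq:G0} and bounds the contribution of $\eta(t)$ in the other two inequalities.

The transfer function to the $k$th coefficient $\hat x_k$ of $\bsx$ is $s/(s^2+as+b)$. Its modulus on the imaginary axis is at most $1/a$. Since $E(\bsx)=\sum_k\lambda_k\|\hat x_k\|^2$, we get \eqref{eq:G2}.

The impulse response is $\dot h$, where $\ddot h+a\dot h+bh=0$, $h(0)=0$, and $\dot h(0)=1$. If $a^2\ge4b$, then $h$ rises once and falls to zero, and $\dot h+ah\le1$. Hence $\int_0^\infty|\dot h|=2\max h\le2/a$. Otherwise $h=e^{-at/2}\sin(\omega t)/\omega$ for some $\omega>0$, so $|\dot h|\le(1+at/2)e^{-at/2}$ and $\int_0^\infty|\dot h|\le4/a$. Now \eqref{eq:G1} follows from $\sqrt{E(\bsx)}\le\sum_k\sqrt{\lambda_k}\|\hat x_k\|$ and $\|\hat g_k\|\le\sum_i|\psi_k(i)|\|g_i\|$.
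\end{proof}

The second lemma says that, along a segment, the RSI restricts the gradient only through the sign of its normal component.

\begin{lemma}\label{lem:ext}
Let the line $a+\R b$ be disjoint from the nonempty closed convex set $\bbS$, and let $\Sigma=a+[-1,1]b$. Let $g:\R\to\R^p$ be a polynomial with $g(\tau)^\top N(a+\tau b)>0$ on $[-1,1]$. Then some function $\varphi$ has a Lipschitz gradient, equals $d^2/2$ near $\bbS$, has set of minimizers $\bbS$, satisfies the RSI, is $C^\infty$ near $\Sigma$, and obeys $\nabla\varphi(a+\tau b)=g(\tau)$ on $[-1,1]$.
\end{lemma}
\begin{proof}
For $w\perp b$, put $F(a+\tau b+w)=F_0+\int_0^\tau g^\top b+g(\tau)^\top w$. Then $\nabla F=g$ on the line. Choose $F_0$ so that $F>d^2/2$ on $\Sigma$. Take $c>0$ and a smooth compactly supported $\chi:\R^p\to[0,1]$ that equals $1$ near $\Sigma$, such that $\nabla F^\top N\ge c$ and $d^2/2\ge c$ on its support. Fix $\delta>0$ with $2\delta\sup|\nabla\chi^\top N|\le c/2$.

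We first match the values of $F$ up to $\delta$. Let $2d_0=\min_\Sigma d$. The map $\Lambda=\calP+u$ is constant on normal rays and Lipschitz on $\{d\ge d_0\}$. It is injective on $\Sigma$: two points with the same image lie on one normal ray, and the line through them would meet $\bbS$. So there is a bounded Lipschitz function $h\ge0$ on $\R^p$ with $|h\circ\Lambda-(F-d^2/2)|<\delta/2$ on $\Sigma$. Let $\zeta$ be $0$ on $[0,d_0]$, $1$ on $[2d_0,\infty)$, and affine in between. The function $\Psi_0=\zeta(d)\,h\circ\Lambda$ is Lipschitz and nondecreasing along normal rays, so $\nabla\Psi_0^\top N\ge0$ almost everywhere.

Let $\Psi$ be a mollification of $\Psi_0$ at radius $\epsilon$. It has a Lipschitz gradient, and $\nabla\Psi^\top N\ge-\epsilon\operatorname{Lip}(\Psi_0)$ because $N$ is $1$-Lipschitz. For small $\epsilon$, it vanishes on $\{d\le d_0/2\}$, and $\varphi_0=d^2/2+\Psi$ satisfies
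\[
\nabla\varphi_0^\top N\ge d^2/2\ \text{ on }\R^p,\qquad|F-\varphi_0|<\delta\ \text{ on }\Sigma .
\]

Finally, take a smooth $\vartheta:\R\to[-2\delta,2\delta]$ with $0\le\vartheta'\le1$ and $\vartheta(t)=t$ for $|t|\le\delta$. Set $\varphi=\varphi_0+\chi\,\vartheta(F-\varphi_0)$. This function has a Lipschitz gradient and equals $F$ near $\Sigma$. On the compact support of $\chi$,
\[
\nabla\varphi^\top N=(1-\chi\vartheta')\nabla\varphi_0^\top N+\chi\vartheta'\,\nabla F^\top N+\vartheta\,\nabla\chi^\top N\ge c/2 .
\]
So $\nabla\varphi^\top N$ is everywhere at least a positive multiple of $d^2$. In particular, $\varphi$ vanishes on $\bbS$ and increases strictly along normal rays, so its set of minimizers is $\bbS$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rigid}}\label{app:rigid}
Suppose that a nonzero affine map as in \eqref{eq:field} exists on every segment of every line disjoint from $\bbS$. We show that $\bbS$ is round. Write $\bbS=\bbS_0+A$, where $A$ is a linear subspace and $\bbS_0\subseteq A^\perp$ contains no line. The hypothesis passes to $\bbS_0$ in $A^\perp$, and $\bbS$ is round if $\bbS_0$ is. So we may assume that $\bbS$ contains no line. Every nonempty closed convex set in dimension at most one is round, so let $p\ge2$.

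Fix $a\notin\bbS$, put $u_0=u(a)$, and take a unit vector $b\perp u_0$. The line $a+\R b$ is disjoint from $\bbS$. Write $u(\tau)$ and $d(\tau)$ for the values at $a+\tau b$. The affine map for the segment $|\tau|\le T$ does not vanish at $0$, since $u$ is continuous there. So we may normalize it to $u_0+\tau q$. Let $\perp$ denote the component orthogonal to $u_0$. For small $\tau$,
\[
\frac{u(\tau)_\perp}{u(\tau)^\top u_0}=\frac{\tau q_\perp}{1+\tau q^\top u_0}.
\]
Hence $q_\perp$ does not depend on $T$, and neither does $q$ if $q_\perp\ne0$. If $q^\top b=q_\perp^\top b$ were zero, then $d'(\tau)=u(\tau)^\top b$ would vanish identically. Then $\pm b$ would both be recession directions of $\bbS$, which is excluded. Therefore $q_\perp\neq0$, and for all $\tau\in\R$,
\begin{equation}\label{eq:line}
u(\tau)=\frac{u_0+\tau q}{\|u_0+\tau q\|},\qquad d'(\tau)=\frac{\tau\,q^\top b}{\|u_0+\tau q\|}.
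\end{equation}
Convexity of $d$ gives $q^\top b>0$. As $\tau\to\pm\infty$, we have $u(\tau)\to\pm q/\|q\|$ and $d(\tau)/|\tau|\to q^\top b/\|q\|$. Thus
\[
\frac{\calP(a+\tau b)}{|\tau|}=\frac{a+\tau b-d(\tau)u(\tau)}{|\tau|}\longrightarrow\pm\Big(b-\frac{q^\top b}{\|q\|^2}\,q\Big).
\]
Both limits are recession directions of $\bbS$, so they are zero. Hence $q=b/R$ for some $R>0$. Put $o=a-Ru_0$ and $r=R-d(a)$. Integrating \eqref{eq:line} gives $d(\tau)=\sqrt{R^2+\tau^2}-r$, and so $\calP(a+\tau b)=o+ru(\tau)$. The support function $h$ of $\bbS$ therefore satisfies
\begin{equation}\label{eq:support}
h(u(\tau))=o^\top u(\tau)+r .
\end{equation}

As $\tau$ varies, $u(\tau)$ sweeps the open half of a great circle centred at $u_0$, in the arbitrary direction $b$. So the set of unit vectors attained by $u$ contains the open hemisphere around each of its elements, and it is the whole sphere. By \eqref{eq:support}, on each great circle $h$ is locally a linear function plus a constant. By analytic continuation, it is so on the entire circle. The constant equals $(h(w)+h(-w))/2$ for every $w$ on the circle. Any two unit vectors lie on a great circle, so this constant is the same number $r\ge0$ for all circles. Thus $h-r\|\cdot\|$ is linear on every plane through the origin, and hence linear. So $\bbS$ is a ball of radius $r$.\qed

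\subsection{Proof of Theorems~\ref{thm:round} and~\ref{thm:random}}\label{app:conv}
We prove the following claim. Let Assumptions~\ref{ass:smooth}--\ref{ass:const} hold, let $X^*$ be round, and let \eqref{eq:I2} and \eqref{eq:I1} hold for all $\bsx$ with some $B\ge0$. Then \eqref{eq:alg} converges exponentially for all $\alpha,\beta>0$ such that
\begin{enumerate}
\item[(a)] $\alpha\ge2B(\ln n)^2$;
\item[(b)] $\alpha^2\rho_2\ge16BL_f^2/\mu$, unless $X^*$ is a point;
\item[(c)] $\alpha\ge16BL_f\Gamma(\ln n)/\mu$, unless $X^*$ is affine.
\end{enumerate}
Theorem~\ref{thm:round} is the case $B=0$, and Theorem~\ref{thm:random} follows from Lemma~\ref{lem:random}. In this proof, $C$ may depend on everything except the solution and the time.

Let $D=\|\bsN\|+\|\eta\|$. It suffices to show that, for $l=1$ or $l=2$,
\begin{equation}\label{eq:tail}
\int_t^\infty D^l\le CD(t)^l\quad\text{for all large }t .
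\end{equation}
Indeed, the left side $J(t)$ then obeys $\dot J\le-J/C$ and decays exponentially. So does $\int_t^\infty D$, by the Cauchy--Schwarz inequality on unit intervals if $l=2$. By \eqref{eq:err}, the speed of the solution is at most $CD$. So the solution converges exponentially to a limit, and $D=0$ there.

\emph{The energy.} Choose the origin so that either $X^*=\{x:\|\Pi x\|\le r\}$ for an orthogonal projection $\Pi$, or $X^*=\{x:e^\top x\le0\}$ for a unit vector $e$. In the second case put $\Pi=ee^\top$ and $r=0$. In both cases $N(x)=N(\Pi x)$, and $\Pi x=N(x)+ru(x)$ for $x\notin X^*$. Let $y_i=\Pi x_i$ and
\[
V=\tfrac12\|\bsy\|^2+\tfrac12\bsq^\top(L^\dagger\otimes\Pi)\bsq,
\]
where $L^\dagger$ is the pseudoinverse. Since $\sum_iq_i=0$ and $g_i$ vanishes on $X^*$,
\begin{equation}\label{eq:Vdot}
\dot V=-\alpha E(\bsy)-\sum_ig_i^\top N_i-r\sum_ig_i^\top u_i .
\end{equation}
Apply \eqref{eq:I2}. As $E(\bsN)\le E(\bsy)$, condition (a) absorbs the term with $E(\bsN)$. If $X^*$ is a point, then $E(\bsx)=E(\bsy)$, and (a) absorbs the term $BE(\bsx)$ as well. Otherwise we bound its integral by \eqref{eq:G2}, (b), and $\|\bsg\|\le L_f\|\bsN\|$. In either case,
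\begin{equation}\label{eq:A}
\int_t^T\Big(\alpha E(\bsy)+\sum_ig_i^\top N_i\Big)\ge\frac\mu8\int_t^T\|\bsN\|^2-C\|\eta(t)\|^2 .
\end{equation}

\emph{Affine sets.} Here $r=0$ and $\bsy=\bsN$, so $V\le CD^2$. From \eqref{eq:Vdot} and \eqref{eq:A}, we get $\int_t^\infty\|\bsN\|^2\le CD(t)^2$. With \eqref{eq:G0}, this gives \eqref{eq:tail} for $l=2$.

\emph{Other round sets.} By \eqref{eq:I1}, \eqref{eq:G1}, and (c),
\begin{equation}\label{eq:B}
\int_t^T\sum_ig_i^\top u_i\ge\frac\mu4\int_t^T\sum_id_i-C\|\eta(t)\| .
\end{equation}
The left side is bounded above as $T\to\infty$. If $r>0$, this follows from \eqref{eq:Vdot}, \eqref{eq:A}, and $V\ge0$. For a half-space, \eqref{eq:Vdot} and \eqref{eq:A} show that $\bsy$ is bounded, and $\sum_ig_i^\top u_i=-\frac{\mathrm d}{\mathrm dt}\sum_ie^\top y_i$. Hence $\sum_id_i$ is integrable, and so is $D$ by \eqref{eq:G0}. The solution therefore converges, and all $x_i$ tend to one point $x^\infty\in X^*$.

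If $x^\infty$ is an interior point, then $\bsN=\bsg=0$ for large $t$, and \eqref{eq:G0} gives \eqref{eq:tail}. Otherwise, let $e$ be the outer unit normal at $x^\infty$. The boundary of $X^*$ is smooth, so for large $t$ we have $\|u_i-e\|\le\mu/(8L_f)$ whenever $x_i\notin X^*$. Using the supporting half-space at $x^\infty$, the identity $\sum_i\dot x_i=-\sum_ig_i$, and \eqref{eq:B}, we obtain
\[
\sum_id_i(t)\ge\sum_ie^\top(x_i(t)-x^\infty)=\int_t^\infty\sum_ig_i^\top e\ge\frac\mu8\int_t^\infty\sum_id_i-C\|\eta(t)\| .
\]
With \eqref{eq:G0}, this gives \eqref{eq:tail} for $l=1$.\qed

\subsection{Proof of Theorem~\ref{thm:notround}}\label{app:notround}
Take $a,b$ from Lemma~\ref{lem:rigid}, and let $\Sigma=a+[-1,1]b$ and $X_0(s)=a+b\cos s$. We build a cost for which $X_0$ is a travelling wave in the limit $\beta\to\infty$, and we continue this wave to finite $\beta$ by a Lyapunov--Schmidt reduction.

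\emph{Step 1: The force along the segment.} Consider the pairs
\[
\big(\langle g(\cos s)\rangle,\ \langle g(\cos s)\cos s\rangle\big)\in\R^{2p},
\]
where $g$ ranges over the polynomials allowed in Lemma~\ref{lem:ext}. They form a nonempty convex cone. We claim that it is all of $\R^{2p}$. If not, it lies in a closed half-space through the origin. So there is a nonzero affine map $\xi$ with $\langle g(\cos s)^\top\xi(\cos s)\rangle\ge0$ for all such $g$. By uniform approximation, the same holds for every continuous $g$ with $g^\top u\ge0$, where $u=u(a+\tau b)$. Take $g=\max\{\xi^\top u,0\}u-\xi$. Then $g^\top u\ge0$ and $g^\top\xi=-\|g\|^2$, so $g=0$. This is \eqref{eq:field}, a contradiction.

For $l=0,1$, choose a polynomial whose pair is $(0,-lb/2)$, and let $\varphi^{(l)}$ be the function from Lemma~\ref{lem:ext}. Define $W(a+\tau b+w)=\tau^4-\frac32\tau^2+\frac12\|w\|^2$ for $w\perp b$. Let $\chi$ be a smooth cutoff that equals $1$ near $\Sigma$ and has compact support disjoint from $\bbS$. Set
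\[
\varphi=\gamma\varphi^{(1)}+(1-\gamma)\varphi^{(0)}+\kappa\chi W .
\]
There are $\kappa_0,L_f,\mu>0$, independent of $\gamma$, such that property (i) holds whenever $|\kappa|\le\kappa_0$. Since $\nabla W(X_0(s))=b\cos(3s)/\|b\|^2$ and $X_0$ is even,
\begin{equation}\label{eq:balance}
\langle\nabla\varphi(X_0)\rangle=0,\qquad\langle\nabla\varphi(X_0)\cos s\rangle=-\gamma b/2,\qquad\langle\nabla\varphi(X_0)\sin s\rangle=0 .
\end{equation}

\emph{Step 2: The wave equation.} For a $2\pi$-periodic function $X$, put
\[
(\mathcal DX)(s)=\big(2X(s)-X(s+2\pi/n)-X(s-2\pi/n)\big)/\rho_2 ,
\]
and let $\mathcal I$ take the mean-zero antiderivative of a mean-zero function. Given $\omega>0$ and $\delta>-\omega$, set
\[
\beta=\sqrt{\omega(\omega+\delta)/\rho_2},\qquad x_j(t)=X(\theta_j+\omega t),\qquad v_j(t)=\frac{\beta\rho_2}{\omega}(\mathcal I\mathcal DX)(\theta_j+\omega t).
\]
Then $\sum_jv_j=0$ and $\dot\bsv=\beta\bsL\bsx$. For $\alpha=\gamma/\rho_2$, the remaining equation in \eqref{eq:alg} is
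\begin{equation}\label{eq:wave}
\omega\,\mathcal AX+G(X,\delta)=0,\quad\text{where}\quad\mathcal AX=X'+\mathcal I\mathcal DX,\quad G(X,\delta)=\gamma\mathcal DX+\delta\,\mathcal I\mathcal DX+\nabla\varphi(X).
\end{equation}
The operator $\mathcal D$ multiplies $e^{\mathrm iks}$ by $m_k=\sin^2(\pi k/n)/\sin^2(\pi/n)$. This sequence is bounded, with $m_0=0$, $m_{\pm1}=1$, and $m_k<k^2$ for $|k|\ge2$. For $k\ne0$, the multiplier of $\mathcal A$ is $\mathrm i(k-m_k/k)$. Let $\calT$ be the space of functions $c_0+c_1\cos s+c_2\sin s$ with $c_0,c_1,c_2\in\R^p$, and let $\Pi_\calT$ be the $L^2$ projection onto it. Then $\mathcal A$ vanishes on $\calT$, and it is an isomorphism from $H^1\cap\calT^\perp$ onto $L^2\cap\calT^\perp$. By \eqref{eq:balance}, $\Pi_\calT G(X_0,0)=0$.

\emph{Step 3: Nondegeneracy.} Let $\calT_0$ be the orthogonal complement of $b\sin s$ in $\calT$. On $\calT_0$, consider the quadratic form
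\[
Q(Z)=\big\langle\gamma Z^\top\mathcal DZ+Z^\top\nabla^2\varphi(X_0)Z\big\rangle .
\]
It does not depend on $n$, and it is affine in $\kappa$. Write $Z=(z_0+z_1\cos s)b+Z_\perp$ with $Z_\perp(s)\perp b$. The coefficient of $\kappa$ is
\[
\big\langle(12\cos^2s-3)(z_0+z_1\cos s)^2+\|Z_\perp\|^2\big\rangle=3z_0^2+3z_1^2+\langle\|Z_\perp\|^2\rangle ,
\]
which is positive definite. So $Q$ is nondegenerate for all but finitely many $\kappa$. Fix such a $\kappa$ with $|\kappa|\le\kappa_0$. This determines $\varphi$, independently of $n$.

\emph{Step 4: Continuation.} Write $X=X_0+Z+Y$ with $Z\in\calT_0$ and $Y\in H^1\cap\calT^\perp$, and put $\epsilon=1/\omega$. Equation \eqref{eq:wave} is equivalent to
\[
\Pi_\calT G(X,\delta)=0,\qquad\mathcal AY+\epsilon(I-\Pi_\calT)G(X,\delta)=0 .
\]
These equations hold at $(Z,Y,\delta,\epsilon)=0$. Their left sides are $C^1$ near that point, because $H^1$ embeds in the continuous functions and $\varphi$ is $C^\infty$ near $\Sigma$. The derivative in $(Z,Y,\delta)$ there is
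\[
(Z,Y,\delta)\mapsto\Big(\Pi_\calT\big(\gamma\mathcal D+\nabla^2\varphi(X_0)\big)(Z+Y)+\delta\,b\sin s,\ \ \mathcal AY\Big).
\]
It is invertible. The second component determines $Y$. The $\calT_0$ part of the first component then determines $Z$, by Step~3, and the part along $b\sin s$ determines $\delta$.

The implicit function theorem gives solutions for all small $\epsilon>0$. They depend continuously on $\epsilon$, with $\delta\to0$ and $X\to X_0$ uniformly as $\epsilon\to0$. So $X$ is nonconstant and avoids $\bbS$, and it is $C^1$ by \eqref{eq:wave}. The corresponding $\beta$ is continuous in $\epsilon$ and tends to infinity, so it takes all sufficiently large values. This proves (ii).\qed

\subsection{Proof of Lemma~\ref{lem:random}}\label{app:random}
In this proof, constants depend only on $L_f,\mu,m,\Delta$. Note that $\mu\le L_f$. Put $c=\mu^2/(1024L_f^2)$ and $k=\lceil2(\ln n)/c\rceil$. Fix an integer $M\ge8mL_f/\mu$ with $(2\Delta^2M)^2e^{-cM}\le1/2$.

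\emph{Step 1: Large connected sets satisfy the inequality on average.} Suppose first that $n\ge\max\{M,k\}$. We partition $[n]$ into connected \emph{cells} of between $M$ and $2\Delta M$ vertices. To do so, root a spanning tree and repeatedly remove a lowest vertex that has at least $M$ descendants, counting itself, together with those descendants. Each removed piece has at most $\Delta M$ vertices. Attach the final remainder, which has fewer than $M$ vertices, to the last piece.

For $i$ in a cell $A$, put $\nu_i=\nu(\sigma(A))/|A|\in[-L_f,L_f]$. The set function $\nu(\cdot)$ is superadditive on disjoint sets. Splitting $A$ into batches of size $m$ and a remainder gives
\[
\mathbb E\,\nu(\sigma(A))\ge\mu|A|-2mL_f\ge\tfrac34\mu|A| .
\]
Let $S$ be a union of cells. Exchanging two values of $\sigma$ changes $\sum_{i\in S}\nu_i$ by at most $4L_f$. So revealing the values $\sigma(i)$, $i\in S$, one at a time gives a martingale with increments at most $4L_f$, as in \cite{maurey1979}. By Azuma's inequality,
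\[
\mathbb P\Big(\sum_{i\in S}\nu_i<\frac\mu2|S|\Big)\le\exp\Big(-\frac{(\mu|S|/4)^2}{32L_f^2|S|}\Big)=e^{-2c|S|}.
\]
A cell is adjacent to at most $2\Delta^2M$ others. Encoding a connected set by a walk around a spanning tree, we see that there are at most $n(2\Delta^2M)^{2l}$ connected unions of $l$ cells. For those with $|S|\ge k$, we have $2|S|\ge k+lM$. Hence, except with probability $ne^{-ck}\sum_{l\ge1}2^{-l}\le1/n$,
\begin{equation}\label{eq:event}
\sum_{i\in S}\nu_i\ge\frac\mu2|S|\quad\text{for every connected union of cells $S$ with }|S|\ge k .
\end{equation}
If $n<\max\{M,k\}$, then $n\le C$. In that case we use the single cell $[n]$ and reset $k=n$, and \eqref{eq:event} holds surely because $\nu([n])\ge n\mu$. In both cases, $k\le\min\{n,C\ln n\}$ and the cells have at most $C$ vertices. From now on, assume \eqref{eq:event}.

\emph{Step 2: Removing narrow peaks.} Fix $\bsx$. Choose one vertex in each cell, let $\tilde x_i$ be the value of $\bsx$ at the chosen vertex of the cell of $i$, and put $a_i=d(\tilde x_i)$. Summing along paths inside the cells gives $\|\bsx-\tilde\bsx\|^2\le CE(\bsx)$ and $\sum_i(a_i-d_i)^2\le CE(\bsN)$. Since $|d_i-d_j|\le\|N_i-N_j\|$ and $\|L\|\le2\Delta$, it follows that $E(a)\le CE(\bsN)$.

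For $t\ge0$, let $U_t$ be the union of the connected components of $\{i:a_i>t\}$ that have at least $k$ vertices. These components are unions of cells, and $U_t$ decreases in $t$. Define
\[
b_i=\int_0^\infty\mathbf 1\{i\in U_t\}\,\mathrm dt,\qquad w_i=a_i-b_i=\int_0^\infty\mathbf 1\{a_i>t,\ i\notin U_t\}\,\mathrm dt .
\]
The vector $b$ is known in image processing as the area opening of $a$ \cite{vincent1994}. It is constant on cells. Applying \eqref{eq:event} to the components of $U_t$ and integrating against $lt^{l-1}\mathrm dt$ gives
\begin{equation}\label{eq:layer}
\sum_i\nu_ib_i^l\ge\frac\mu2\sum_ib_i^l,\qquad l=1,2 .
\end{equation}

We next bound $w$. For adjacent $i,j$, the integrands defining $w_i$ and $w_j$ agree unless $t$ lies between $a_i$ and $a_j$. So $E(w)\le E(a)$. Let $T$ be a connected component of $\{i:w_i>0\}$. Then $b$ is constant on $T$. Indeed, if $i,j\in T$ were adjacent with $b_i<b_j$, we could pick $t$ with $b_i<t<\min\{a_i,b_j\}$. Then $j\in U_t$ and hence $i\in U_t$, contrary to $t>b_i$.

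Now pick $t$ strictly between the value of $b$ on $T$ and $\min_Ta$. The set $T$ lies in a component of $\{i:a_i>t\}$ outside $U_t$, so $|T|<k\le n$. Thus each vertex of $T$ is joined to a zero of $w$ by a path of fewer than $k$ edges, all touching $T$. No edge touches two such components, so the Cauchy--Schwarz inequality gives $\|w\|^2\le k^2E(w)$. Consequently, the numbers $\epsilon_i=\|x_i-\tilde x_i\|+w_i$ satisfy
\begin{equation}\label{eq:eps}
|d_i-b_i|\le\epsilon_i,\qquad\sum_i\epsilon_i^2\le C\big(E(\bsx)+(\ln n)^2E(\bsN)\big).
\end{equation}

\emph{Step 3: The two inequalities.} Let $h_i(x)=g_i(x)^\top u(x)$. Then $|h_i|\le L_fd$. Moreover, $h_i$ is $3L_f$-Lipschitz, because $d(x')\|u(x)-u(x')\|\le2\|x-x'\|$. On each cell $A$, the definition of $\nu(\cdot)$ gives $\sum_{i\in A}h_i(\tilde x_i)\ge\sum_{i\in A}\nu_ia_i$. Hence
\[
\sum_{i\in A}h_i(x_i)\ge\sum_{i\in A}(\nu_ib_i-3L_f\epsilon_i).
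\]
Sum over the cells, first with weight $1$ and then with weight $b$. By \eqref{eq:layer} and \eqref{eq:eps},
\[
\sum_ih_i(x_i)\ge\sum_i\Big(\frac\mu2d_i-4L_f\epsilon_i\Big),\qquad
\sum_ib_ih_i(x_i)\ge\sum_ib_i\Big(\frac\mu2d_i-4L_f\epsilon_i\Big).
\]
The first inequality gives \eqref{eq:I1}, by \eqref{eq:eps}, the Cauchy--Schwarz inequality, and $E(\bsN)\le E(\bsx)$. In the second, we replace $b_i$ by $d_i$ with an error of at most $\epsilon_i$ and obtain
\[
\sum_id_ih_i(x_i)\ge\sum_i\Big(\frac\mu2d_i^2-6L_fd_i\epsilon_i-4L_f\epsilon_i^2\Big)\ge\frac\mu4\|\bsN\|^2-\frac{40L_f^2}{\mu}\sum_i\epsilon_i^2 .
\]
Since $d_ih_i(x_i)=g_i(x_i)^\top N_i$, this and \eqref{eq:eps} give \eqref{eq:I2}.\qed

\end{document}
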